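# Fractal Distortion Limits in Lossy Source Coding with Broadcast Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies lossy source coding with broadcast side information when the helper observes the source itself. The source is a Bernoulli($p$) bit together with $b$ independent fair bits. The strong receiver has a noiseless binary channel and recovers the whole source at the smallest possible bandwidth. The weak receiver estimates the first bit through an erasure channel. When it may raise no false alarm, we determine its least distortion at every rate of the common link, up to a term exponentially small in $b$. At rate zero the formula is $p-Q(p)$, where $Q$ is Lebesgue's singular function, and it is exact when $p$ is a multiple of $2^{-b}$. Under Hamming distortion at rate zero, the Takagi function gives the answer in two small-noise regimes. As a consequence, the rate–distortion–bandwidth region has no single-letter characterization with bounded auxiliary alphabets, even for a two-bit source.

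## I. Introduction

Sending one source to two receivers of unequal quality is among the simplest problems in which source–channel separation fails. Known schemes include hybrid codes [2] and sparse nonlinear codes [3], and the main converses introduce a noisy copy of the source [4]–[6]. The two sides meet only in special cases.

Chen, Boche and Geitz [1] combined the broadcast channel with a common noiseless link. For a helper who observes the source, they characterized the performance of separation-based schemes. They also found the whole rate–distortion–bandwidth (RDB) region when the weak receiver must reproduce a function of the source with zero distortion. That region has a short single-letter description, and separation attains it.

This paper asks what happens when the weak receiver's distortion is positive. We treat a binary family, on the face of the region where the strong receiver is lossless and has no bandwidth to spare. The optimal distortion turns out to be governed by two classical fractal functions. For a two-bit source it oscillates infinitely often, which no formula made of finitely many bounded-alphabet random variables can do. This holds at link rate zero, so it also applies to the classical source broadcast problem. We do not determine the region away from this face.

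The meaning and existence of single-letter formulas were discussed by Körner [7]. Agarwal [8] excluded them for a class of channels with memory, using undecidability, and asked about memoryless networks. Formulas with unbounded auxiliary alphabets exist for broad classes of channel coding problems [9], [10], and our result does not concern those.

For exactly uniform bits, the extremal Boolean functions used below are known from isoperimetry on the cube [11]–[13], and two-point inequalities are a standard way to bound noise stability [14]. The main work here is to show that such inequalities constrain every optimal code, although its input may fall short of full entropy by an unbounded amount. The proof uses conditioning on randomly chosen variables, an idea from [15], [16].

*Notation:* $\log$ is to base 2, $h$ is the binary entropy function, and $\operatorname{avg}$ is an arithmetic mean. The norm $\|\cdot\|$ of a matrix is the Frobenius norm. We write $\Theta,\Theta'$ for independent random variables with a fixed smooth density supported in $(0,1)$.

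## II. Definitions

The memoryless source is $S=(A,B)$, where $A\sim\mathrm{Bern}(p)$ with $0<p<1$, and $B$ is uniform on $\{0,1\}^b$, $b\ge1$, and independent of $A$. The channel input $X$ is binary and the strong receiver observes $Y=X$. Unless stated otherwise, the weak receiver observes the output $Z\in\{0,1,?\}$ of the binary erasure channel $\mathrm{BEC}(\varepsilon)$, $0<\varepsilon<1$.

The strong receiver reproduces $S$ under Hamming distortion. The weak receiver reproduces $A$ under
$$d_L(1,0)=1,\qquad d_L(0,1)=L,\qquad d_L(a,a)=0,$$
where $1\le L\le\infty$. The case $L=1$ is Hamming distortion on $A$, which is a deterministic distortion in the sense of [1]. The case $L=\infty$ forbids false alarms and counts missed ones.

**Definition 1.** A code consists of a message $M=f_1(S^n)\in\mathcal M$ delivered to both receivers, a channel input $X^l=f_2(S^n)$, and decoders $\hat A^n=g_1(M,Z^l)$ and $\hat S^n=g_2(M,Y^l)$. A quadruple $(R,D_1,D_2,\rho)$ is achievable if, along some sequence of codes with $n\to\infty$, the upper limits of $\frac1n\log|\mathcal M|$, the weak and strong expected per-letter distortions, and $l/n$ are at most $R,D_1,D_2,\rho$. The RDB region is the set of achievable quadruples.

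At $R=0$, the $o(n)$ message bits can be sent with $o(n)$ further channel uses, so the link may be removed. If $D_2=0$, then $R+\rho\ge b+h(p)$. We study the face on which equality holds. For $0\le R\le h(p)$, put
$$D_L^*(p,R)=\inf\{D_1:\ (R,D_1,0,\,b+h(p)-R)\text{ is achievable}\}.$$
Larger rates give zero distortion.

**Definition 2.** For a continuous function $e$ on $[0,1]$, let
$$\mathcal E[e](p,R)=\min\{\mathbb E\,e(q):\ \mathbb E q=p,\ \mathbb E h(q)\ge h(p)-R\},$$
where $q$ is a random variable in $[0,1]$.

Three values of $q$ suffice. Strict concavity of $h$ gives $\mathcal E[e](p,0)=e(p)$.

**Definition 3.** Let $w=(1-\varepsilon)/2$. Lebesgue's singular function $Q$ is the continuous solution on $[0,1]$ of
$$Q(q)=\begin{cases}wQ(2q),&q\le\frac12,\\ w+(1-w)Q(2q-1),&q\ge\frac12.\end{cases}\tag{1}$$
The Takagi function is $T(q)=\sum_{j\ge0}2^{-j}\operatorname{dist}(2^jq,\mathbb Z)$.

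The function $Q$ increases strictly from 0 to 1 and has derivative zero almost everywhere. It is the success probability of bold play in a subfair casino, and the Dubins–Savage theorem [17], [18] gives
$$Q(q)\ge wQ(q+a)+(1-w)Q(q-a),\qquad 0\le a\le\min(q,1-q).\tag{2}$$
Since (1) is a contraction, $Q$ depends continuously on $w$ in the uniform norm. The function $E=(q-Q)/\varepsilon$ satisfies
$$E(q)=\begin{cases}q+wE(2q),&q\le\frac12,\\ 1-q+(1-w)E(2q-1),&q\ge\frac12.\end{cases}\tag{3}$$
The nowhere differentiable function $T$ solves (3) with $w=\frac12$. Hence $E\to T$ as $\varepsilon\to0$ (cf. [19]), and (2) yields the inequality of [20],
$$T(q)\le a+\tfrac12\big(T(q+a)+T(q-a)\big).\tag{4}$$
The $j$th term of the series for $T$ is 1-Lipschitz and at most $2^{-j-1}$, so
$$|T(x)-T(y)|\le|x-y|\log\frac4{|x-y|}.\tag{5}$$

**Definition 4.** A *single-letter formula* is built with finitely many logical connectives and quantifiers from polynomial inequalities with real coefficients. The inequalities may involve the quadruple, the source and channel parameters, further real variables, and the joint probabilities and entropies of finitely many random variables on fixed finite alphabets.

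This allows Markov constraints, unions and intersections over auxiliary variables, closures, convex hulls, and $k$-letter expressions for any fixed $k$.

## III. Main Results

We first give an outer bound and an inner bound, and then the cases in which they meet.

**Definition 5.** Let $0<\varepsilon_0<1$, let $X$ be a fair bit, and let $Z$ be its output through $\mathrm{BEC}(\varepsilon_0)$. A continuous function $\Lambda$ on $[0,1]^2$ is *$\varepsilon_0$-admissible* if
$$\mathbb E\,\Lambda(q_X,g_Z)\ge\Lambda(\mathbb Eq_X,\mathbb Eg_Z)\tag{6}$$
for all $q_0,q_1,g_0,g_1,g_?\in[0,1]$.

**Theorem 1.** *Let $L<\infty$, and let $\Lambda$ be $\varepsilon_0$-admissible with $\Lambda\le d_L$ on $\{0,1\}^2$. Let $e$ be continuous with $e(q)\le\Lambda(q,g)$ for all $q,g$. Then for every $\varepsilon>\varepsilon_0$ and all $b,p,R$,*
$$D_L^*(p,R)\ge\mathcal E[e](p,R).$$

The proof is given in Section V.

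**Remark 1.** If $X^l$ were exactly uniform given $M$, induction on $l$ would prove the theorem one source letter at a time. A code may, however, use $o(n)$ bits of redundancy, which is enough to deliver an unbounded number of letters reliably. The bound can therefore hold only on average over the letters.

**Proposition 1.** *Let $(U,A^m,X^{bm})$ be finite random variables such that $A^m$ is i.i.d. $\mathrm{Bern}(p)$, $X^{bm}$ is uniform and independent of $U$, and $I(U;A^m)\le mR$. For any binary-input memoryless weak channel and any estimates $G_i=G_i(U,Z^{bm})$,*
$$D_L^*(p,R)\le\operatorname{avg}_i\mathbb E\,d_L(A_i,G_i).$$

This is a hybrid scheme in the spirit of [2]. It is proved in Appendix A and evaluated in Appendix B.

**Theorem 2.** *For all $\varepsilon,p\in(0,1)$, $b\ge1$ and $0\le R\le h(p)$,*
$$\mathcal E[q-Q](p,R)\ \le\ \lim_{L\to\infty}D_L^*(p,R)\ \le\ D_\infty^*(p,R)\ \le\ \mathcal E[q-Q](p,R)+\Big(\frac{1+\varepsilon}2\Big)^b .$$
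*If $p$ is a multiple of $2^{-b}$, then*
$$D_\infty^*(p,0)=p-Q(p).$$

The converse is given in Section VI. In the optimal scheme, $A_i$ indicates whether $b$ channel bits, read as a binary fraction, fall below $p$.

**Theorem 3.** *Let $L=1$ and $R=0$, and let the weak channel be either $\mathrm{BEC}(\varepsilon)$ or the binary symmetric channel $\mathrm{BSC}(\varepsilon/2)$.*

1. *If $p$ is a fixed multiple of $2^{-b}$, then $D_1^*(p,0)/\varepsilon\to T(p)$ as $\varepsilon\to0$.*
2. *If $b=1$ and $\varepsilon=\sqrt p$, then $D_1^*(p,0)=\varepsilon\,\big(T(p)+o(p)\big)$ as $p\to0$.*

The converse is given in Section VII. The achievability parts of both theorems are in Appendix B.

**Corollary 1.** *Let $b=1$, $L=1$ and $R=0$. For either weak channel in Theorem 3, no single-letter formula describes the achievable triples $(D_1,D_2,\rho)$ for all $p$ and $\varepsilon$.*

*Proof.* A set described by a single-letter formula is first-order definable in the real field with exponentiation. By Wilkie's theorem [21], every such subset of $\mathbb R$ is a finite union of points and intervals. If the formula existed, this would apply to
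$$\mathcal P=\{p:\ D_1^*(p,0)>\varepsilon\,(p\log(1/p)+p/8)\ \text{ for }\varepsilon=\sqrt p\}.$$
We have $T(2^{-k}y)=2^{-k}(ky+T(y))$ for $y\in[0,1]$. Hence $T(p)/p-\log(1/p)$ equals $0$ at $p=2^{-k}$, and equals $\frac23-\log\frac43>\frac14$ at $p=\frac34\,2^{-k}$. By Theorem 3, for all large $k$ the set $\mathcal P$ omits the first point and contains the second. This is a contradiction. ∎

**Remark 2.** Limits preserve definability. Thus there is also no formula for the family in which both receivers use the same measure $\mathbf 1\{A\ne\hat A\}+\lambda\mathbf 1\{B\ne\hat B\}$, $\lambda>0$, as one sees by letting $\lambda\to0$.

## IV. The Case of Two Fair Bits

In this section we compare the optimum with separation for $p=\frac12$, $b=1$, $L=\infty$ and a fixed $\varepsilon$. Here the oscillation occurs within a single RDB region, as the rate of the link varies. For $0<x<\frac12$, define
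$$R_x=1-\frac{h(x)}{2(1-x)},\qquad \lambda=\log\frac1x,$$
$$t(q)=\frac{h(q)+(1-q)\log(1-x)}{\lambda}=q-\frac{D(q\|x)}\lambda,$$
where $D(q\|x)$ is the binary divergence. Every $q$ that is feasible in Definition 2 at $(\frac12,R_x)$ satisfies
$$\mathbb E\,t(q)\ge\frac{x}{2(1-x)}.\tag{7}$$
Equality holds for the feasible variable $q^*$ that equals $x$ with probability $1/(2(1-x))$ and equals 1 otherwise.

The separation-based region of [1, Corollary 1] requires $R+\rho I(W;Z)+\rho H(X|W)\ge H(S)$ for some $W-X-Z$. Since $I(W;Z)=(1-\varepsilon)I(W;X)$ and $R+\rho=H(S)$, this forces $I(W;Z)=0$. The weak receiver then relies on the link alone. With posterior $q$, its distortion is $q\mathbf 1\{q<1\}\ge t(q)$, with equality at $x$ and at 1. So separation attains exactly $D_{Se}=x/(2(1-x))$.

**Theorem 4.** *For $p=\frac12$, $b=1$ and every fixed $\varepsilon\in(0,1)$,*
$$D_{Se}-D_\infty^*(\tfrac12,R_x)=\big(\tfrac12+o(1)\big)\,Q(x)\qquad\text{as }x\to0.$$
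*The RDB region of this fixed problem, with $L=\infty$, is not described by any single-letter formula.*

*Proof.* Let $\theta=\log(1/w)>1$. By (1), $Q(x)/x^\theta$ is a positive continuous function of $\log x$ with period 1. In particular, $Q(x')/Q(x)\to1$ uniformly as $x'/x\to1$. Achievability follows by using $q^*$ with the shared blocks of Appendix B.

For the converse, fix $\eta>0$. By Theorem 2 and (7), it suffices to show, for small $x$ and all $q$, that
$$q-Q(q)\ge t(q)-(1+\eta)(1-q)Q(x).\tag{8}$$
Both sides vanish at $q=1$. Choose small constants $\eta_1,q_1>0$. There are four remaining cases.

*1)* $|q/x-1|\le\eta_1$. Then $Q(q)\le(1+\eta)(1-q)Q(x)$ and $t(q)\le q$.

*2)* $q\le\sqrt x$ and $|q/x-1|>\eta_1$. Then $D(q\|x)\ge q\ln(q/x)-q+x\ge cq$ for some $c=c(\eta_1)>0$. On the other hand, $Q(q)=O(qx^{(\theta-1)/2})=o(q/\lambda)$.

*3)* $\sqrt x\le q\le q_1$. Then $Q(q)\le q/4$ and $t(q)\le h(q)/\lambda\le q(\frac12+\frac2\lambda)\le3q/4$.

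*4)* $q_1\le q<1$. By (3), $q-Q(q)>0$. By (1), $1-Q(q)$ is of order $(1-q)^{\theta'}$ near 1, where $\theta'=\log\frac1{1-w}<1$. Hence $(q-Q(q))/h(q)$ is bounded below by a positive constant, which exceeds $1/\lambda$ for small $x$.

This proves (8). Finally, $Q(x)/x^\theta$ equals 1 at $x=2^{-k}$. At $x=\frac34\,2^{-k}$ it equals $(2\cdot2^\theta-1)/3^\theta$, which is less than 1 by strict convexity. The argument of Corollary 1 now applies. ∎

## V. Proof of Theorem 1

In (6), take $g_Z$ constant, or take $q_X$ constant and $g_?=(g_0+g_1)/2$. This shows that $\Lambda$ is convex in each argument. By Jensen's inequality, $\Lambda$ is then $\varepsilon'$-admissible for every $\varepsilon'\ge\varepsilon_0$.

The functions $\mathbb E\Lambda((1-\delta)q+\delta\Theta,(1-\delta)g+\delta\Theta')$ are smooth and admissible, and they converge uniformly to $\Lambda$ as $\delta\to0$. We may therefore assume that $\Lambda$ is smooth. In this section, $C$ denotes constants that depend only on $\Lambda,L,\varepsilon_0,\varepsilon$.

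Take codes achieving $(R,D_1,0,\rho)$ with $R+\rho=H(S)$. Fano's inequality gives $H(X^l|M)\ge n\rho-o(n)$. Hence
$$l=\rho n+o(n),\qquad k_0:=\lceil l-H(X^l|M)\rceil+1=o(n).$$
Let $F_i=F_i(M,X^l)$ be the strong receiver's estimate of $A_i$. Then $\operatorname{avg}_i\Pr\{F_i\ne A_i\}\to0$.

### A. A stable weak decoder

Fix an integer $N$. Choose $\eta>0$ such that $s_\nu=(1-\varepsilon)(1-2\eta)^{-\nu}\le1-\varepsilon_0$ for $0\le\nu\le N$. Let $Z^{(\nu)}$ be nested observations of $X^l$, where $Z^{(\nu)}$ reveals each bit independently with probability $s_\nu$.

The posteriors $\pi_i^\nu=\Pr\{F_i=1\mid M,Z^{(\nu)}\}$ form a martingale in $\nu$. So some $\nu\ge1$ satisfies $\operatorname{avg}_i\mathbb E(\pi_i^\nu-\pi_i^{\nu-1})^2\le1/N$. Put
$$G_i=\mathbf 1\{\pi_i^\nu>\tau\},\qquad G_i'=\mathbf 1\{\pi_i^{\nu-1}>\tau\}.$$
Average $\tau$ over the interval of length $N^{-1/4}$ that ends at the Bayes threshold $L/(L+1)$. This gives a value of $\tau$ for which
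$$\operatorname{avg}_i\Pr\{G_i\ne G_i'\}\le N^{-1/4},\qquad \operatorname{avg}_i\mathbb E\,d_L(F_i,G_i)\le D_1+CN^{-1/4}+o(1).\tag{9}$$

From now on, write $Z^l=Z^{(\nu)}$, $\varepsilon'=1-s_\nu$, $\Omega_j=(X_j,Z_j)$ and $V_i=(F_i,G_i)$. Let $P$ be the joint law of a fair bit and its $\mathrm{BEC}(\varepsilon')$ output. Its four atoms have mass at least $c_0=\frac12\min(\varepsilon_0,1-\varepsilon)$. Fix $0<\beta<c_0/2$.

### B. Revealing estimates and channel uses

Draw $i_1,i_2,\ldots$ uniformly from $[1:n]$ and a uniform permutation $\sigma$ of $[1:l]$, independently of each other and of the code's variables. Let $\mathcal F_{k,t}$ be generated by
$$M,\qquad (i_s,V_{i_s})_{s\le k},\qquad(\sigma_s,\Omega_{\sigma_s})_{s\le t}.$$
The index $j$ will range over the set $J$ of the $l-t$ unrevealed channel uses. Let $\mu_j$ be the law of $\Omega_j$ given $\mathcal F_{k,t}$. Put $t_1=\lfloor(1-\eta)l\rfloor$. Unless other limits are shown, sums and averages over $t$ run over $0\le t<t_1$.

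Each $V_i$ carries at most two bits. For $k\ge k_0$, the expected divergence of the law of $\Omega^l$ given $\mathcal F_{k,0}$ from $P^l$ is thus at most $3k$. Put $\kappa_t=\mathbb E\operatorname{avg}_jD(\mu_j\|P)$. The chain rule gives
$$\mathbb E\,D(P_{\Omega_J|\mathcal F_{k,t}}\|P^J)\le3k,\qquad\sum_{t=0}^{l-1}\kappa_t\le3k.\tag{10}$$
Moreover, $\kappa_{t+1}-\kappa_t$ is the expected average of $I(\Omega_j;\Omega_{j'}|\mathcal F_{k,t})$ over $j\ne j'$. So $\kappa_t$ is nondecreasing, $\kappa_{t_1}\le3k/(\eta l)$, and
$$\sum_t\mathbb E\sum_{j\ne j'}I(\Omega_j;\Omega_{j'}|\mathcal F_{k,t})\le3kl/\eta.\tag{11}$$

We next choose $k$. Let $\varphi(x)=x\ln(x/\beta)-x+\beta$ for $x\le\beta$, and $\varphi(x)=0$ otherwise. This function is convex and takes values in $[0,\beta]$. Define
$$\alpha(k)=\operatorname{avg}_{t,i}H(V_i|\mathcal F_{k,t}),\qquad\gamma(k)=\sum_t\mathbb E\operatorname{avg}_j\sum_\omega\varphi(\mu_j(\omega)).$$
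The sequence $\alpha$ is nonincreasing in $[0,2]$, and $\gamma$ is nondecreasing. If $\mu_j(\omega)<\beta$ for some $\omega$, Pinsker's inequality gives $D(\mu_j\|P)\ge1/C$. Hence $\gamma(k)\le C\beta k$ for $k\ge k_0$, by (10).

The number of disjoint intervals $[k',2k')$ that fit between $k_0$ and $\sqrt{k_0n}$ tends to infinity. On one of them, $\alpha$ drops by $o(1)$. Markov's inequality within that interval gives a $k$, with $k_0\le k=o(n)$, such that
$$\alpha(k)-\alpha(k+1)=o(1/k),\qquad\gamma(k+1)-\gamma(k)\le C\beta.\tag{12}$$
Fix this $k$, write $\mathcal F_t=\mathcal F_{k,t}$, and let $\operatorname{Cov}_t$ denote covariance given $\mathcal F_t$.

The first difference in (12) equals $\operatorname{avg}_{t,i,i'}I(V_i;V_{i'}|\mathcal F_t)$. By Pinsker's inequality, the $2n$-dimensional vector $V=(V_i)_i$ satisfies
$$\sum_t\mathbb E\|\operatorname{Cov}_tV\|^2=o(n^3/k).\tag{13}$$

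At time $t$, define
$$\bar u_i=\mathbb E[V_i|\mathcal F_t],\qquad u_{ij}(\omega)=\mathbb E[V_i|\mathcal F_t,\Omega_j=\omega],$$
$$c_{ij}(\omega)=\operatorname{Cov}_t(V_i,\mathbf 1\{\Omega_j=\omega\}),\qquad v_{ij}=\sum_\omega\mu_j(\omega)|u_{ij}(\omega)-\bar u_i|^2=\sum_\omega\frac{|c_{ij}(\omega)|^2}{\mu_j(\omega)}.$$
Outcomes of probability zero are omitted. Let $r_{ij}$ be the part of the last sum in which $\mu_j(\omega)<\beta$. We claim that
$$\sum_t\mathbb E\operatorname{avg}_{i,j}v_{ij}\le1,\qquad\sum_t\mathbb E\operatorname{avg}_{i,j}r_{ij}\le C\beta.\tag{14}$$
The first bound follows from the orthogonality of martingale increments.

For the second, let $x=\mu_j(\omega)<\beta$ and $x'=\Pr\{\Omega_j=\omega|\mathcal F_t,V_i\}$. Since $\varphi''\ge1/x$ on $(0,x)$, conditionally on $\mathcal F_t$ we have
$$\mathbb E\varphi(x')-\varphi(x)\ge\frac{\mathbb E\,((x-x')^+)^2}{2x}\ge\frac{(\mathbb E|x'-x|)^2}{8x}\ge\frac{|c_{ij}(\omega)|^2}{16x}.$$
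The second sum in (14) is therefore at most $16(\gamma(k+1)-\gamma(k))$.

### C. One step of the martingale

Call $j$ *bad* if $\max_\omega|\mu_j(\omega)-P(\omega)|>\beta$. Define
$$\zeta_x=\mathbf 1\{X=x\}(\mathbf 1\{Z=\,?\}-\varepsilon')\quad(x=0,1),\qquad\zeta_?=\mathbf 1\{Z=\,?\}(X-\tfrac12).$$
In $L^2(P)$, the functions $\zeta_0,\zeta_1$ span the orthogonal complement of the functions of $X$. The function $\zeta_?$ spans that of the functions of $Z$. Put
$$\chi_{ij}=\sum_{x=0,1}\operatorname{Cov}_t(F_i,\zeta_x(\Omega_j))^2+\operatorname{Cov}_t(G_i,\zeta_?(\Omega_j))^2+\mathbf 1\{j\text{ bad}\}\sum_\omega|c_{ij}(\omega)|^2.$$
We show that
$$\sum_\omega\mu_j(\omega)\Lambda(u_{ij}(\omega))-\Lambda(\bar u_i)\ge-C\beta v_{ij}-Cr_{ij}-C\chi_{ij}/\beta.\tag{15}$$

Drop the indices, and let $\Lambda^\circ$ be $\Lambda$ minus its tangent plane at $\bar u$. Then $\Lambda^\circ$ is admissible, and
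$$|\Lambda^\circ(y)|\le C|y-\bar u|^2,\qquad|\nabla\Lambda^\circ(y)|\le C|y-\bar u|.$$
The left side of (15) equals $\mathbb E_\mu\Lambda^\circ(u)$. If $j$ is bad, this is at least $-Cv\ge-C(r+\chi/\beta)$.

Suppose $j$ is not bad. Then $\mu\ge c_0/2$, so $|u-\bar u|\le C\sqrt v$ at every $\omega$. Write $u=(u^F,u^G)$ and set
$$\tilde u=\big(\mathbb E_P[u^F|X],\ \mathbb E_P[u^G|Z]\big).$$
We have $\mathbb E_P[u^F\zeta_x]=\operatorname{Cov}_t(F,\zeta_x)+O(\beta\sqrt v)$, and likewise for $u^G$ and $\zeta_?$. By the spanning property,
$$\max_\omega|u-\tilde u|\le C\sqrt\chi+C\beta\sqrt v.$$
It follows that
$$\begin{aligned}\mathbb E_\mu\Lambda^\circ(u)&\ge\mathbb E_P\Lambda^\circ(\tilde u)-C\beta v-C\sqrt{v\chi}\\&\overset{(a)}\ge\Lambda^\circ(\mathbb E_Pu)-C\beta v-C\sqrt{v\chi}\\&\overset{(b)}\ge-C\beta v-C\chi/\beta,\end{aligned}$$
where $(a)$ is admissibility, and $(b)$ uses $|\mathbb E_Pu-\bar u|\le C\beta\sqrt v$ and $2\sqrt{v\chi}\le\beta v+\chi/\beta$. This proves (15).

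### D. The accumulated error

The sum $\sum_{i,j}\chi_{ij}$ is bounded by a sum of seven terms $\|\operatorname{Cov}_t(V,\hat\xi)\|^2$. The vectors $\xi$ and $\hat\xi$, indexed by $J$, are as follows.

* For $x=0,1$: $\ \xi_j=\zeta_x(\Omega_j)$ and $\hat\xi=\mathbb E[\xi|\mathcal F_t,X^l]$. Here we use that $F_i$ is a function of $(M,X^l)$.
* $\xi_j=\zeta_?(\Omega_j)$ and $\hat\xi=\mathbb E[\xi|\mathcal F_t,Z^l]$. Here we use that $G_i$ is a function of $(M,Z^l)$.
* For each $\omega$: $\ \hat\xi_j=\xi_j=\mathbf 1\{j\text{ bad}\}\mathbf 1\{\Omega_j=\omega\}$.

In each case,
$$\mathbb E|\hat\xi|^2\le Ck/\beta^2.\tag{16}$$
Indeed, divergence from a product law is at least the sum of the marginal divergences. Together with (10) and the chain rule, this gives
$$\mathbb E\sum_jD\big(P_{Z_j|\mathcal F_t,X^l}\,\big\|\,P_{Z|X}(\cdot|X_j)\big)\le3k.$$
Since $\mathbb E_P[\zeta_x|X]=0$, Pinsker's inequality proves (16) in the first case. The second case is symmetric. In the third, $\mathbb E\sum_jD(\mu_j\|P)\le3k$ bounds the expected number of bad indices by $Ck/\beta^2$.

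Let $o_t$ be the Frobenius norm of the off-diagonal part of $\operatorname{Cov}_t\xi$. Since $0\preceq\operatorname{Cov}_t\hat\xi\preceq\operatorname{Cov}_t\xi$ and $|\xi_j|\le1$,
$$\|\operatorname{Cov}_t\hat\xi\|^2\le\langle\operatorname{Cov}_t\hat\xi,\operatorname{Cov}_t\xi\rangle\le\operatorname{tr}\operatorname{Cov}_t\hat\xi+o_t\|\operatorname{Cov}_t\hat\xi\|.$$
Thus $\|\operatorname{Cov}_t\hat\xi\|^2\le2\operatorname{tr}\operatorname{Cov}_t\hat\xi+o_t^2$. Apply (16) to the trace, and apply Pinsker's inequality and (11) to $o_t^2$. For fixed $\beta$ and $\eta$, we obtain
$$\sum_t\mathbb E\|\operatorname{Cov}_t\hat\xi\|^2=O(kn).\tag{17}$$

For centered random vectors $(y,z)$ with an independent copy $(y',z')$,
$$\|\operatorname{Cov}(y,z)\|^2=\mathbb E[\langle y,y'\rangle\langle z,z'\rangle]\le\|\operatorname{Cov}y\|\,\|\operatorname{Cov}z\|.$$
Combining this with (13), (17) and the Cauchy–Schwarz inequality gives
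$$\sum_t\mathbb E\sum_{i,j}\chi_{ij}\le\sqrt{o(n^3/k)\cdot O(kn)}=o(n^2).$$
Since $|J|\ge\eta l$, we have $\sum_t\mathbb E\operatorname{avg}_{i,j}\chi_{ij}=o(1)$.

The next revealed index is uniform on $J$. We may therefore average (15) over $i,j$, sum over $t$, and use (14) to get
$$\operatorname{avg}_i\mathbb E\Lambda(\mathbb E[V_i|\mathcal F_{t_1}])\ge\operatorname{avg}_i\mathbb E\Lambda(\mathbb E[V_i|\mathcal F_0])-C\beta-o(1).\tag{18}$$

### E. The two ends of the martingale

Let $l'\sim\mathrm{Bin}(l,1-2\eta)$ be independent of everything else. Keeping $Z_j$ only for $j\in\{\sigma_1,\ldots,\sigma_{l'}\}$ produces a version of $Z^{(\nu-1)}$. On the event $l'\le t_1$, whose probability tends to 1, the resulting $G_i'$ is determined by $\mathcal F_{t_1}$ and $l'$. By (9),
$$\operatorname{avg}_i\mathbb E\big(G_i-\mathbb E[G_i|\mathcal F_{t_1}]\big)^2\le N^{-1/4}+o(1).$$
The function $\Lambda$ is convex in its first argument and Lipschitz in its second, and $\Lambda\le d_L$ on $\{0,1\}^2$. So the left side of (18) is at most $D_1+CN^{-1/8}+o(1)$.

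At the other end, let $q_i=\Pr\{F_i=1|\mathcal F_0\}$. Then $\operatorname{avg}_i\mathbb Eq_i\to p$, and
$$\sum_i\mathbb Eh(q_i)\ge H(F^n)-\log|\mathcal M|-2k\ge n(h(p)-R)-o(n).$$
For a uniform index $i$, every weak limit of the law of $q_i$ is thus feasible in Definition 2. Since $\Lambda\ge e$, the right side of (18) is at least $\mathcal E[e](p,R)-C\beta-o(1)$. Letting $n\to\infty$, then $\beta\to0$ and $N\to\infty$, completes the proof. ∎

## VI. Proof of Theorem 2

*Converse:* Fix $\varepsilon_0<\varepsilon$ and a small $\delta>0$. Let $Q_0$ solve (1) with $w_0=(1-\varepsilon_0)/2$, and define
$$\Gamma(q)=\mathbb E\,Q_0((1-\delta)q+\delta\Theta)+\delta q+1-Q_0(1-\delta).$$
This function is smooth, with $\Gamma(0)\ge0$, $\Gamma(1)\ge1$ and $\Gamma'\ge\delta$. It tends uniformly to $Q_0$ as $\delta\to0$. Put
$$K_0=1+\frac{\max|\Gamma''|}{\varepsilon_0\delta},\qquad K=\frac{2K_0}\delta,\qquad\Lambda(q,g)=q-g+\frac{\exp\{K(g-\Gamma(q))\}-1}K.$$
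Then $\Lambda(q,g)\ge q-\Gamma(q)$. Also $\Lambda\le d_L$ on $\{0,1\}^2$ whenever $L\ge\exp(K)/K$.

To check admissibility, let $q_X$ take the values $q\pm a$ with $a\ge0$, and let $g=\mathbb Eg_Z$. Put $\tau=\min(1,K_0a)$. Change the law of $(X,Z)$ so that, given an erasure, the input with value $q-a$ has probability $(1+\tau)/2$. Denote the new expectation by $\mathbb E'$. The law of $Z$ is unchanged, and the divergence from the original law is at most $\varepsilon_0\tau^2$ nats.

If $\tau=1$, the value $q+a$ has probability $w_0$, and (2) gives $\mathbb E'\Gamma(q_X)\le\Gamma(q)-\varepsilon_0\delta a$. If $\tau<1$, Taylor's theorem gives
$$\mathbb E'\Gamma(q_X)\le\Gamma(q)+\tfrac12a^2\max|\Gamma''|-\varepsilon_0\delta\tau a.$$
In both cases, $\mathbb E'\Gamma(q_X)\le\Gamma(q)-\varepsilon_0\delta\tau a/2$. The variational formula for divergence now yields
$$\begin{aligned}\ln\mathbb E\exp\{K(g_Z-\Gamma(q_X))\}&\ge K\big(g-\mathbb E'\Gamma(q_X)\big)-\varepsilon_0\tau^2\\&\ge K(g-\Gamma(q))+\varepsilon_0\tau(K_0a-\tau)\\&\ge K(g-\Gamma(q)).\end{aligned}$$
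Hence $\Lambda$ is $\varepsilon_0$-admissible, and Theorem 1 gives $\lim_LD_L^*\ge\mathcal E[q-\Gamma]$. Let $\delta\to0$ and then $\varepsilon_0\uparrow\varepsilon$. The middle inequality of the theorem holds because $d_L$ increases with $L$. ∎

## VII. Proof of Theorem 3

*Converse:* Since $\mathrm{BSC}(\varepsilon/2)$ is a degraded version of $\mathrm{BEC}(\varepsilon)$, it suffices to treat the erasure channel. Fix $0<\delta\le\frac14$ and put $\ell=\log(4/(\delta p))$. We prove that, for an absolute constant $c>0$,
$$D_1^*(p,0)\ge\varepsilon\,(T(p)-7\delta\ell p)\qquad\text{whenever }\varepsilon\le c\,\delta^6/\ell^2.\tag{19}$$
Part 1 then follows by letting $\varepsilon\to0$ and $\delta\to0$ in that order. Part 2 follows by taking $\delta=1/\log^2(1/p)$.

Write $r=q+\delta p$ and define
$$\tilde T(q)=\mathbb E\,T\big((1-\delta-\delta\Theta)\,r\big).$$
By (5), the values being averaged lie in $[0,r\ell]$. The averaging density is smooth at scale $\delta r$. Differentiating this density gives
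$$0\le\tilde T\le Kr,\qquad|\tilde T'|\le K,\qquad|\tilde T''|\le K/r,$$
where $K=C\ell/\delta^2\ge1$ and $C$ is absolute. With $\tau_0=\min(1,2Ka/r)$, we have
$$\tilde T(q)-\operatorname{avg}_\pm\tilde T(q\pm a)\le(1-\delta)\tau_0a.\tag{20}$$
For $\tau_0=1$, this follows from (4). For $\tau_0<1$ we have $a<r/2$, and the left side is at most $Ka^2/r=\tau_0a/2$.

On $[-1,1]$, let $\psi(y)=\sqrt{1+\delta^2}-\sqrt{y^2+\delta^2}$. It satisfies
$$0\le\psi(y)\le1-|y|,\qquad\psi(0)\ge1-\delta,\qquad|\psi'|\le1,\qquad|\psi''|\le1/\delta.$$
For $\varepsilon_0\le\delta^2/(2K^2)$, define
$$\Lambda_0(q,g)=\max_{|y|\le1}\big\{y(q-g)+\varepsilon_0\psi(y)\tilde T(q)\big\}.$$

To check admissibility, let $q_X$ take the values $q\pm a$, let $g=\mathbb Eg_Z$, and let $y_0$ attain the maximum at $(q,g)$. Put $\tau=(1-|y_0|)\tau_0$. At the point $(q_X,g_Z)$, use $y=y_0$ if there is no erasure. If there is an erasure and $q_X=q\pm a$, use $y=y_0\pm\tau$. Then $\mathbb E[y|Z]=y_0$, so
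$$\mathbb E[y(q_X-g_Z)]=y_0(q-g)+\varepsilon_0\tau a.$$
Using (20) and $\psi(y_0)\le1-|y_0|$, we obtain
$$\begin{aligned}\mathbb E\Lambda_0(q_X,g_Z)-\Lambda_0(q,g)&\ge\varepsilon_0\delta\tau a+\varepsilon_0^2\operatorname{avg}_\pm\big[(\psi(y_0\pm\tau)-\psi(y_0))\,\tilde T(q\pm a)\big]\\&\ge\varepsilon_0\delta\tau a-\varepsilon_0^2\Big(\frac{Kr\tau^2}{2\delta}+K\tau a\Big)\\&\overset{(a)}\ge\varepsilon_0\tau a\Big(\delta-\frac{2\varepsilon_0K^2}\delta\Big)\ \ge\ 0,\end{aligned}$$
where $(a)$ uses $\tau\le2Ka/r$.

Affine terms do not affect (6). Therefore
$$\Lambda(q,g)=\Lambda_0(q,g)-\varepsilon_0\big[(1-q)\tilde T(0)+q\tilde T(1)\big]$$
is admissible, and $\Lambda(q,g)\le|q-g|$ on $\{0,1\}^2$. Choosing $y=0$ shows that Theorem 1 applies with
$$e(q)=\varepsilon_0\big[(1-\delta)\tilde T(q)-(1-q)\tilde T(0)-q\tilde T(1)\big].$$
By (5),
$$\tilde T(p)\ge T(p)-2\delta\ell p,\qquad\delta\tilde T(p)\le2\delta\ell p,\qquad\tilde T(0)\le\delta\ell p,\qquad\tilde T(1)\le2\delta\ell.$$
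Thus $D_1^*(p,0)\ge e(p)\ge\varepsilon_0(T(p)-7\delta\ell p)$. Letting $\varepsilon_0\uparrow\varepsilon$ proves (19). ∎

## References

[1] Y. Chen, H. Boche, and M. Geitz, "Lossy source coding with broadcast side information," arXiv:2601.07797, 2026.

[2] P. Minero, S. H. Lim, and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[4] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

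[7] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*. Springer, 1987.

[8] M. Agarwal, "Non-existence of a certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," arXiv:1804.05977, 2018.

[9] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of capacity regions," arXiv:2108.07324, 2021.

[10] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[11] L. H. Harper, "Optimal assignments of numbers to vertices," *J. SIAM*, vol. 12, 1964.

[12] V. F. Lev, "Edge-isoperimetric problem for Cayley graphs and generalized Takagi functions," *SIAM J. Discrete Math.*, vol. 29, 2015.

[13] D. Ellis, N. Keller, and N. Lifshitz, "On a biased edge isoperimetric inequality for the discrete cube," *J. Combin. Theory Ser. A*, vol. 163, 2019.

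[14] A. De, E. Mossel, and J. Neeman, "Majority is stablest: Discrete and SoS," in *Proc. STOC*, 2013.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[17] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*. McGraw-Hill, 1965.

[18] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995, Sections 7 and 31.

[19] M. Hata and M. Yamaguti, "The Takagi function and its generalization," *Japan J. Appl. Math.*, vol. 1, 1984.

[20] Z. Boros, "An inequality for the Takagi function," *Math. Inequal. Appl.*, vol. 11, 2008.

[21] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

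## Appendix A. Proof of Proposition 1

Write $\mathbf A=A^m$ and $\mathbf X=X^{bm}$, and code over $N$ blocks, so that $n=Nm$. By the covering lemma, with probability tending to 1 the sender can use $NI(U;\mathbf A)+o(N)$ bits to describe a sequence $U^N$ that is jointly typical with $\mathbf A^N$. A failure is flagged on the link, and the weak receiver then outputs zeros.

The sender also announces a joint type of $(U,\mathbf A,\mathbf X)$ that extends the observed type of $(U,\mathbf A)$. This type is chosen within $o(1)$ of the given law and inside its support. There are $2^{NH(\mathbf X|U,\mathbf A)+o(N)}$ sequences $\mathbf X^N$ that complete $(U^N,\mathbf A^N)$ to this type. The helper knows $U^N$, since it observes the source. It uses $NH(\mathbf X|U,\mathbf A)+o(N)$ of the $Nbm$ bits of $B^n$ to select one of these sequences, and transmits it.

The strong receiver still needs the unused bits of $B^n$ and the index of $\mathbf A^N$ in its conditional type class given $(U^N,\mathbf X^N)$. Since $H(\mathbf X|U)=bm$, their total length is
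$$N\big(bm-H(\mathbf X|U,\mathbf A)+H(\mathbf A|U,\mathbf X)\big)+o(N)=NH(\mathbf A|U)+o(N).$$
The link has $N(mR-I(U;\mathbf A))$ bits left, and the channel has $Nm(h(p)-R)$ uses left. These add up to $NH(\mathbf A|U)$, as required.

The weak receiver applies $G_1,\ldots,G_m$ to each block. Its expected distortion converges to the stated value because the type converges. If $L=\infty$ and that value is finite, the support condition rules out false alarms. ∎

## Appendix B. Achievability of Theorems 2–4

A *$q$-block* is a coupling of $m$ i.i.d. $\mathrm{Bern}(q)$ bits with $bm$ uniform channel bits, together with estimates based on the weak channel outputs. Suppose that $q$ is feasible in Definition 2, takes finitely many values, and has for each value a block of average distortion $e(q)$. Then
$$D_L^*(p,R)\le\mathbb E\,e(q).\tag{21}$$

To see this, let $U$ be a long i.i.d. sequence of copies $q_i$ of $q$, and let $A_i\sim\mathrm{Bern}(q_i)$ independently given $U$. Group the positions with equal $q_i$ into blocks. At the boundedly many leftover positions, use independent uniform channel bits and output zero. The channel bits are uniform for every value of $U$, so Proposition 1 gives (21).

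*Threshold functions.* For a multiple $x\in[0,1]$ of $2^{-j}$, let
$$f_x(X^j)=\mathbf 1\Big\{\sum_{s\le j}2^{-s}X_s<x\Big\}.$$
Its mean is $x$.

Over $\mathrm{BEC}(\varepsilon)$, replace every erasure by 1 and apply $f_x$. This estimate raises no false alarm. Each modified digit is 0 with probability $w$, so by (1) the estimate equals 1 with probability $Q(x)$.

Over $\mathrm{BSC}(\varepsilon/2)$, apply $f_x$ to the output. Let $\iota(x)$ be the sum, over the coordinates, of the probability that flipping that coordinate changes $f_x$. Conditioning on $X_1$ shows that $\iota/2$ satisfies (3) with $w=\frac12$. Hence $\iota=2T$. Adding the noise one coordinate at a time bounds the error probability by $\varepsilon T(x)$. The same bound is achievable over $\mathrm{BEC}(\varepsilon)$, by degradation.

*Blocks of length one.* Let $x=2^{-b}\lfloor2^bq\rfloor$, and couple $A\sim\mathrm{Bern}(q)$ with $X^b$ so that $A\ge f_x(X^b)$. By (1), $Q$ increases by at most $(1-w)^b$ on a dyadic interval of length $2^{-b}$. For $L=\infty$, the distortion is therefore
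$$q-Q(x)\le q-Q(q)+(1-w)^b.$$
There is no extra term when $x=q$. With (21), this completes Theorem 2. Taking $q=x=p$ and $L=1$ gives $D_1^*(p,0)\le\varepsilon T(p)$, which completes part 1 of Theorem 3.

*Shared blocks for $b=1$.* Let $2^{-k-1}<q\le2^{-k}$ with $k\ge1$, and put $m=2k$. Let $q'$ be the largest multiple of $2^{-2k}$ that does not exceed $q(1-q)^{m-1}$. Then
$$0\le q-q'\le(2k+4)q^2.$$

Choose $m$ distinct addresses in $\{0,1\}^k$. For a uniform $X^m$, let $F_i=1$ if the first $k$ bits form the $i$th address and $f_{2^kq'}$ equals 1 on the last $k$ bits. Otherwise let $F_i=0$. Each $F_i$ is the function $f_{q'}$, up to complementing some inputs.

The events $\{F_i=1\}$ are disjoint, and each has probability $q'\le q(1-q)^{m-1}$. We can therefore couple an i.i.d. $\mathrm{Bern}(q)$ sequence $A^m$ with $X^m$ so that $A^m$ is the $i$th unit vector whenever $F_i=1$. In particular, $A_i\ge F_i$.

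For $L=1$, this block has distortion at most $q-q'+\varepsilon T(q')$. At $q=p$ and $\varepsilon=\sqrt p$, this is $\varepsilon(T(p)+o(p))$ by (5). This completes part 2 of Theorem 3.

For $L=\infty$, the block has distortion $q-Q(q')$. In (21), take the variable $q^*$ of Section IV. Use this block at the value $x$, and output 1 at the value 1. Since $q'/q\to1$ as $q\to0$, we get
$$D_\infty^*(\tfrac12,R_x)\le\frac{x-(1-o(1))\,Q(x)}{2(1-x)},$$
which completes Theorem 4. ∎
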